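\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Statistically Optimal Hypothesis Selection\\ with Fewer Comparisons and Few Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given candidates $q_1,\dots,q_n$ and $m=O(\log(n/\delta)/\epsilon^2)$ samples of an unknown distribution $p$, one can find $u$
with $\TV(p,u)\le2\min_i\TV(p,q_i)+\epsilon$. Kale, Shaeiri and Talwar do so with
$O((n+\epsilon^{-2}\log\frac1\epsilon)m)$ candidate samples and pointwise comparisons, and describe $u$ by $O(nm)$ real numbers.
We improve both bounds. First, $O((n+\sqrt n/\epsilon)m)$ calls to the same oracles suffice. Among learners that share their
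guarantee and their number of candidate samples per output draw, this is optimal at constant confidence: up to a constant for
$\epsilon^{-1}\le n\le\epsilon^{-2}$, and up to a factor $\log n$ for larger $n$. Second, with no further samples of $p$ and in time
nearly linear in $n$, the output can be compressed to $O(\epsilon^{-2})$ indices and bits. This number does not depend on
$n$ or $\delta$. More generally, the best approximation factor for an output built from $k$ candidates is $2+\Theta(1/\sqrt k)$.
\end{abstract}

\section{Introduction}

Let $q_1,\dots,q_n$ be candidate distributions on a countable set $\X$, and let $p$ be a distribution that we see only
through samples. Hypothesis selection asks for a distribution whose distance to $p$ is comparable to
$\OPT=\min_i\TV(p,q_i)$, at a cost that does not grow with $\X$. Throughout, $0<\epsilon\le\gamma\le1$, $\delta\in(0,1)$ and
$m=\epsilon^{-2}\ln(2n/\delta)$. We call a distribution $u$ \emph{accurate} if
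\begin{equation}\label{eq:goal}
  \TV(u,q_i)\;\le\;(1+\gamma)\,\TV(p,q_i)+\epsilon\qquad(i=1,\dots,n).
\end{equation}
An accurate $u$ has $\TV(p,u)\le(2+\gamma)\OPT+\epsilon$. The main case is $\gamma=\epsilon$. There \eqref{eq:goal} gives
$\TV(u,q_i)\le\TV(p,q_i)+2\epsilon$ for all $i$, and so $\TV(p,u)\le2\,\OPT+2\epsilon$.

\paragraph{Prior work.} Yatracos's estimator selects one candidate and has factor $3$ with $O(m)$
samples~\cite{Yat85,DL01}. Bousquet, Kane and Moran~\cite{BKM19} proved that one candidate cannot do better, and reached factor $2$
with unrestricted outputs by controlling all $n$ distances as in \eqref{eq:goal}. No smaller factor is
possible~\cite{CDSS14}. Bousquet et al.~\cite{BBEKM21} brought the sample size close to optimal. Mixtures of the candidates stop at
factor $3-2/n$~\cite{AACS26}.

\paragraph{Computation.} Two recent algorithms have factor $2$, use $O(m)$ samples and run in time independent of $\X$.
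Kale, Shaeiri and Talwar~\cite{KST26} only sample and compare the candidates. Their main theorem bounds the expected number of
candidate samples by $O(\min\{n,\epsilon^{-1}\}m)$ and that of comparisons by
$O(\min\{n^2,\,n+\epsilon^{-2}\log\frac1\epsilon\}m)$. Aamand et al.~\cite{AACSSZ26}, whose paper subsumes the factor-$3$ algorithm of
Zou~\cite{Zou26}, take time $O(nm)$ but need the values $q_i(x)$. Both outputs are averages of weighted quantiles of all $n$
candidates. This leaves two questions. What is the true cost of working with comparisons? And how many candidates does the
output need?

\paragraph{The oracle model.} We use the oracles of~\cite{KST26}. Oracle (S) draws a point from a chosen $q_i$, oracle (C) tells
whether $q_i(x)>q_j(x)$, and oracle (P) draws a point from $p$. Points are opaque handles that can only be passed to an
oracle. A learner returns a list of numbers describing a \emph{sampler}, which calls (S) and (C) and outputs one of the points it
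drew. One variant of Theorem~\ref{thm:few} also uses the \emph{scaled comparison} (C$^*$), which tells whether
$q_i(x)>c\,q_j(x)$ for a given $c\in(0,1)$. It costs two value queries, and it is available whenever the values at $x$ are known up
to a common factor. The letter $C$ denotes absolute constants.

\subsection{Our results}

\begin{theorem}[Fewer comparisons]\label{thm:fast}
There is a learner that makes $O(m)$ calls to \textup{(P)} and, in expectation,
\[
  O(m/\gamma)\ \text{calls to \textup{(S)}}\qquad\text{and}\qquad O\bigl((n+\sqrt n/\gamma)\,m\bigr)\ \text{calls to \textup{(C)}}.
\]
It returns $O(m\min\{n,\gamma^{-2}\epsilon^{-1}\})$ numbers describing a sampler whose law is accurate with probability at least
$1-\delta$. A variant makes $O(nm)$ calls to \textup{(S)} and $O(n^2m)$ calls to \textup{(C)} instead.
\end{theorem}

For $\gamma=\epsilon$ this has the guarantee of~\cite{KST26} and replaces their term $\epsilon^{-4}\log\frac1\epsilon$ by
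$\sqrt n\,\epsilon^{-3}$. The new bound is never larger, since $\sqrt n/\epsilon\le n+\epsilon^{-2}$, and it is polynomially smaller
for $\epsilon^{-2/3}\ll n\ll\epsilon^{-2}$. If we know that $\OPT\le r$ for some $r\in[\epsilon,1]$, then $\gamma=\epsilon/r$ still gives
factor $2$ and saves more.

Call $u$ \emph{$k$-local} if $u(x)=F(q_{i_1}(x),\dots,q_{i_k}(x))$ for some indices $i_1,\dots,i_k$ and some function $F$.

\begin{theorem}[Few candidates]\label{thm:few}
There is a learner that makes $O(m)$ calls to \textup{(P)} and returns $k=O(\gamma^{-2})$ indices and at most $k$ bits. They describe
a sampler whose law is $k$-local, and accurate with probability at least $1-\delta$. The expected number of oracle calls is
$O((n+\gamma^{-2})m)$ with \textup{(C$^*$)}, and $O(nm/(\gamma^2\epsilon))$ without it.
\end{theorem}

On the success event, and when $\OPT\le\frac12$, a draw from either sampler takes $O(1/\gamma)$ calls to (S) in expectation. It takes
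$O(n)$ in the variant of Theorem~\ref{thm:fast}. The sampler of Theorem~\ref{thm:few} makes $O(\gamma^{-2})$ calls to (C) per
draw. For larger $\OPT$ these bounds grow by a factor of at most $O(1/\epsilon)$. Both theorems come with lower bounds.

\begin{theorem}[The number of candidates]\label{thm:klb}
Fix $k\ge1$ and any sample size. For every learner with $k$-local outputs, even one that knows the candidates, there is an instance
with $n=10k$ and $\OPT=\Theta(1/k)$ on which $\TV(p,u)\ge(2+\frac1{20\sqrt k})\OPT$ with probability at least $\frac45$. There is also
an instance on which every $k$-local $u$ has $\TV(u,q_i)\ge\TV(p,q_i)+\frac1{20\sqrt k}$ for some $i$.
\end{theorem}

So the best factor for $k$-local outputs is $2+\Theta(1/\sqrt k)$, and the guarantee of~\cite{KST26} needs exactly
$\Theta(\epsilon^{-2})$ candidates in the worst case.

\begin{theorem}[The number of oracle calls]\label{thm:olb}
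Fix $A\ge1$, let $n$ and $1/\gamma$ be large enough in terms of $A$, and put $\rho=\min\{n,1/\gamma\}$. Suppose that a learner uses only
\textup{(S)}, \textup{(C)} and \textup{(P)}. Suppose that whenever $\OPT\le\frac12$, with probability at least $\frac23$ it returns an
accurate sampler that makes at most $A\rho$ calls to \textup{(S)} per draw in expectation. Then its worst-case expected cost is
\[
  \Omega\Bigl(\frac{\rho\log n}{\epsilon^2}\Bigr)\ \text{calls to \textup{(S)}}\qquad\text{and}\qquad
  \Omega\Bigl(\frac{n+\rho\min\{\rho,\sqrt n\}\log n}{\epsilon^2}\Bigr)\ \text{calls in total}.
\]
\end{theorem}

Some limit on the sampler is needed, since otherwise the learner could leave its work to the sampler. Our samplers and that
of~\cite{KST26} respect this one. Section~\ref{sec:cost} says where the bounds meet and where they do not.

\paragraph{Comparison with~\cite{AACSSZ26}.} Take $\gamma=\epsilon$ and $n\ge\epsilon^{-2}$, which is the range where there is something
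to compress. In their model Theorem~\ref{thm:few} makes $O(nm)$ queries, as they do. It lowers the number of candidates in the output
from $n$ to $O(\epsilon^{-2})$, and the cost of a draw from $O(n\epsilon^{-1}\log\frac1\epsilon)$ to a bound free of $n$.
Theorem~\ref{thm:olb} shows that, under its conditions, comparisons cannot reach their bound $O(nm)$ when $1\ll n\ll\epsilon^{-2}$.

\subsection{Our techniques}

\paragraph{What we borrow.} Multiplicative weights (MWU)~\cite{AHK12} against pointwise quantiles is the method
of~\cite{KST26,AACSSZ26,Zou26}. Rank smoothing, the law of a proposal's rank and early rejection by coins are from~\cite{KST26}.
Keeping two one-sided constraints per candidate is from~\cite{AACSSZ26}.

\paragraph{Thinning extreme ranks.} A quantile with only weight $\lambda$ above it is expensive to sample, because most proposals
may land just above it. But the constraints that react to such a sample have total weight $O(\lambda)$. We therefore sample at
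rate $\lambda$ and reweight. As in implicit exploration for bandits~\cite{KNVM14,Neu15}, the update is biased so that the extra
variance is paid for only on average over the weights.

\paragraph{An exact kernel.} We smooth the rank with a compactly supported kernel that vanishes to fourth order at its ends. It can
be sampled exactly with no logarithmic overhead. Compact support makes the smoothing bias proportional to the distances
themselves, which separates $\gamma$ from $\epsilon$.

\paragraph{Compression.} Playing a repeated game is a standard way to find sparse solutions~\cite{FS99,MPVW17}. In our game each
round adds one candidate, and the response is a smoothed quantile of those added so far. We draw the new candidate \emph{after}
updating the weights. The number of rounds then depends on neither $n$ nor $\delta$.

\paragraph{Organization.} Section~\ref{sec:frame} sets up MWU and the iterates, and Section~\ref{sec:kernel} samples from them.
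Sections~\ref{sec:algo} and~\ref{sec:compress} prove Theorems~\ref{thm:fast} and~\ref{thm:few}. Section~\ref{sec:lower} proves the lower
bounds, and Section~\ref{sec:cost} tabulates the costs.

\section{The framework}\label{sec:frame}

\subsection{MWU with random multipliers}

The \emph{experts} are the $2n$ pairs $e=(i,b)\in[n]\times\{0,1\}$. Round $t$ produces multipliers $M_{t,e}>0$, and $W_t$ is the
probability vector with $W_{t,e}\propto\prod_{\tau<t}M_{\tau,e}$. Write $\Ex_t$ for expectation given the rounds before $t$.

\begin{lemma}[MWU]\label{lem:mwu}
Suppose that $\alpha_{t,e}$ and $\beta_t$ are determined by the end of round $t$, and that for all $t$ and $e$,
\[
  \Ex_t\bigl[\exp(\alpha_{t,e})/M_{t,e}\bigr]\le1,\qquad \Ex_t\bigl[\exp(-\beta_t)\langle W_t,M_t\rangle\bigr]\le1 .
\]
Then after any fixed number of rounds $\max_e\sum_t\alpha_{t,e}\le\sum_t\beta_t+2\ln(2n)+2\Xi$, where $\Ex\exp(\Xi)\le1$. In
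particular $\Ex\Xi\le0$ and $\Pr[\Xi>\ln(4/\delta)]\le\delta/4$.
\end{lemma}

\begin{proof}
Put $\Phi=\frac1{2n}\sum_e\prod_t\exp(\alpha_{t,e})/M_{t,e}$ and $\Phi'=\prod_t\exp(-\beta_t)\langle W_t,M_t\rangle$. Both have mean at
most $1$. Since $\prod_t\langle W_t,M_t\rangle=\frac1{2n}\sum_e\prod_tM_{t,e}$, every $e$ satisfies
$\exp(\sum_t\alpha_{t,e}-\sum_t\beta_t)\le(2n)^2\Phi\Phi'$. Take $\Xi=\ln\frac{\Phi+\Phi'}2$.
\end{proof}

Our multipliers come from Poisson processes. If $\mathcal N$ is a Poisson process with finite intensity measure $\Lambda$ and $F$ is
bounded, then
\begin{equation}\label{eq:poisson}
  \Ex\prod_{z\in\mathcal N}F(z)=\exp\int(F-1)\,d\Lambda .
\end{equation}

\subsection{Profiles}

Give $\Omega=\X\times(0,\infty)$ the product of counting and Lebesgue measure, and let $\chi_i(x,y)=\mathbf 1[y<q_i(x)]$. A
\emph{profile} is an integrable function $\phi:\Omega\to[0,1]$. It has mass $|\phi|=\int\phi$ and marginal
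$v_\phi(x)=\int\phi(x,y)\,dy$. Its deficit and excess relative to $q_i$ are
\[
  D_{i,0}(\phi)=\int\chi_i(1-\phi),\qquad D_{i,1}(\phi)=\int(1-\chi_i)\phi,\qquad D_i=\max\{D_{i,0},D_{i,1}\}.
\]
Both are affine in $\phi$. Indeed
\begin{equation}\label{eq:affine}
  D_{i,b}(\phi)=1-b-\int(\chi_i-b)\phi,\qquad\text{and so}\qquad \bigl||\phi|-1\bigr|\le D_i(\phi)\le1+|\phi| .
\end{equation}

\begin{lemma}[Normalization]\label{lem:norm}
Let $\eta>0$, let $q$ be any distribution, and let $u$ be the distribution proportional to $v_\phi+\eta q$. Then
$\TV(u,q_i)\le D_i(\phi)+\eta$ for all $i$.
\end{lemma}

\begin{proof}
If $|\phi|+\eta\le1$, then $u\ge v_\phi$, so $\TV(u,q_i)\le\sum_x(q_i-v_\phi)_+\le D_{i,0}(\phi)$. Otherwise $u\le v_\phi+\eta q$, so
$\TV(u,q_i)\le\sum_x(v_\phi-q_i)_++\eta\le D_{i,1}(\phi)+\eta$.
\end{proof}

\subsection{Smoothed quantiles}

Let $w$ be a probability vector on $[n]$. At a point $x$, sort the indices by \emph{decreasing} $q_i(x)$, with ties broken by index.
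One comparison orders two given indices. In this order, cut $(0,1]$ into intervals $J_i(x)$ of lengths $w_i$. If $r\in J_j(x)$, we call
$j$ the \emph{owner} of the rank $r$ and put $Q_r(x)=q_j(x)$. Let $a_i(x,r)$ be $1$ if $i$ precedes the owner and $0$ if $i$ follows it.
For the owner, let it be the fraction of its interval that lies in $(0,r]$. Then
\begin{equation}\label{eq:tests}
  \sum_iw_i\,a_i(x,r)=r,\qquad a_i\cdot(q_i-Q_r)=(q_i-Q_r)_+ .
\end{equation}

A \emph{proposal} draws $I\sim w$, $Y\sim q_I$ and a uniform $V\in(0,1)$. Its rank $r$ is the point at fraction $V$ of $J_I(Y)$. The
event $\{I=i,Y=x\}$ has probability $w_iq_i(x)$, so $(Y,r)$ has density $Q_r(x)$. Hence $r$ has the nonincreasing density
$f(r)=\sum_xQ_r(x)$, and $f(r)\le1/r$. For $s\in[0,1]$ and $D>0$ it follows that
\begin{equation}\label{eq:near}
  \Pr\bigl[|r-s|\le D\bigr]\le\frac{6D}{s+D}.
\end{equation}
Indeed, for $D\le s/2$ the left side is at most $2D/(s-D)$, and otherwise the right side exceeds $1$.

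An \emph{iterate} consists of $w$, a center $s\in[0,1]$ and a bandwidth $h\in(0,\frac12]$. Put
\[
  \lambda=s+h,\qquad \kappa(r)=\bigl(1-|r-s|/h\bigr)_+^4,\qquad Z=\int_0^1\kappa\ge h/5 .
\]
Let $\pi$ be the law on $[0,1]$ with density $\kappa/Z$, and let $\Pi$ be its distribution function. The profile of the iterate is
\begin{equation}\label{eq:profile}
  \phi(x,y)=\pi\{r:Q_r(x)>y\}=\Pi\Bigl(\sum_iw_i\chi_i(x,y)\Bigr).
\end{equation}
Let $\mathsf V$ be the measure $Q_r(x)\,\pi(dr)$ on pairs $(x,r)$. Its marginal on $\X$ is $v_\phi$. For $e=(i,b)$ put
$g_e=a_i-b\in[-1,1]$. By \eqref{eq:near} and \eqref{eq:tests},
\begin{equation}\label{eq:facts}
  |\phi|=\frac{\Ex\kappa(r)}Z\le\frac{30}\lambda,\qquad
  D_e(\phi)=\int\sum_xg_e(x,r)\bigl(q_i(x)-Q_r(x)\bigr)\,\pi(dr).
\end{equation}

\section{Exact rank-smoothed proposals}\label{sec:kernel}

\paragraph{Intuition.} A full scan finds the rank of a proposal, but we can afford it only rarely. So we first run a cheap filter.
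It may lose up to half of the proposals that we want. After the scan we know the exact probability of that loss, and we correct for it.

\begin{lemma}[Sampling an iterate]\label{lem:sample}
Let $w$ have support of size $\nu$, and let $L>0$. We can generate a Poisson process with intensity $L\mathsf V$, together with the
owner of each point, using in expectation $O(L/h)$ calls to \textup{(S)} and
\[
  O\Bigl(L\nu|\phi|+\frac Lh\min\Bigl\{\frac1h,\sqrt{\frac\nu\lambda}\Bigr\}\Bigr)
\]
calls to \textup{(C)}. Alternatively, $L\nu$ and $L\nu^2$ calls suffice.
\end{lemma}

\begin{proof}
For the alternative, repeat the following $\mathrm{Poisson}(L\nu)$ times. Draw $I$ uniformly from the support, $Y\sim q_I$ and
$r\sim\pi$, and keep $(Y,r)$ if $r\in J_I(Y)$.

\emph{The test.} For the main bound draw $\mathrm{Poisson}(2L/Z)$ proposals. It suffices to accept each with probability exactly
$\kappa(r)/2$. One comparison gives a coin of bias $r$: draw $j\sim w$, and report heads if $j$ precedes $I$ at $Y$, or if $j=I$ and a
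fresh uniform is below $V$. Draw $U\in[0,h]$ with $\Pr[U\ge z]=(1-z/h)^4$, so that $\Pr[|r-s|\le U\mid r]=\kappa(r)$. Put
\[
  t_0=\min\{\nu,\lambda/h^2\},\qquad c_t=8\max\{t/t_0,\,t_0/t\}^{1/16},\qquad \varrho_t=c_t\sqrt{\lambda/t}.
\]
At each checkpoint $t=1,2,4,\ldots\le\nu$, flip $t$ fresh coins, and reject if their mean $\hat r_t$ has $|\hat r_t-s|>U+\varrho_t$.
If $|r-s|\le U$, then $r\le\lambda$, so by Chebyshev's inequality the proposal survives with probability
$P(r,U)\ge1-\sum_tc_t^{-2}\ge\frac12$. For a survivor, find $r$ with $\nu-1$ comparisons. If $|r-s|\le U$, accept with probability
$1/(2P(r,U))$, and otherwise reject. The number $P(r,U)$ is a product of binomial sums and takes $O(\nu)$ arithmetic operations.

\emph{One checkpoint.} Let $P_t$ be the probability of passing checkpoint $t$, ignoring the others. A proposal costs at most
$1+2\sum_ttP_t$ comparisons in expectation. Suppose that $\lambda t\ge1$, and put
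\[
  H=\max\{h,\sqrt{\lambda/t}\}\le\lambda,\qquad d=|r-s|,\qquad \xi=\varrho_t+|\hat r_t-r| .
\]
Since $\Ex[(\hat r_t-r)^4\mid r]\le3r^2/t^2+r/t^3$ and $r\le\lambda+d$, we have $\Ex[\xi^4\mid r]\le Cc_t^4(\lambda+d)^2/t^2$. Passing
requires $U\ge d-\xi$. We claim that
\[
  \Pr[U\ge d-\xi\mid r]\le8\kappa(r)+C\,\Ex[\xi^4\mid r]/(H+d)^4 .
\]
If $d\ge2H$, the event forces $\xi\ge d/2$, and Markov's inequality applies. If $d<2H$ and $H>h$, then $\xi\ge H$ and the right side is
at least $1$. If $d<2H$ and $H=h$, then given $\xi$ the event has probability at most
$((1-d/h)_++\xi/h)^4\le8\kappa(r)+8\xi^4/h^4$. This proves the claim.

For $D=H,2H,4H,\dots$, the event $H+d\in[D,2D)$ has probability at most $12D/(\lambda+D)$, by \eqref{eq:near}. So
$\Ex[(\lambda+d)^2/(H+d)^4]\le C\sum_D(\lambda+D)/D^3\le C\lambda/H^3$, and
\[
  tP_t\le8tZ|\phi|+Cc_t^4\,\lambda/(tH^3).
\]

\emph{Summing.} If $t\le t_0$, then $H=\sqrt{\lambda/t}$, and the last term is $C(t/t_0)^{1/4}\sqrt{t_0/\lambda}$. This also bounds $tP_t$
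when $\lambda t<1$, because then $t\le t_0$ and $t\le\sqrt{t/\lambda}$. If $t>t_0$, then $t_0=\lambda/h^2$ and $H=h$, and the last term is
$C(t_0/t)^{3/4}\sqrt{t_0/\lambda}$. Both series are geometric. So a proposal costs $O(\nu Z|\phi|+\sqrt{t_0/\lambda})$ comparisons.
Multiply by $2L/Z\le10L/h$.
\end{proof}

\section{The algorithm}\label{sec:algo}

Fix a small absolute constant $c>0$, and put
\[
  h=c\gamma,\qquad \eta=c\epsilon/100\le h/100,\qquad T=\lceil\eta^{-2}\ln(16n/\delta)\rceil=O(m).
\]
Call a profile \emph{good} if $D_i(\phi)\le(1+Ch)\TV(p,q_i)+C\eta$ for all $i$, where $C$ does not depend on $c$. For small $c$,
Lemma~\ref{lem:norm} turns a good profile into an accurate distribution. By \eqref{eq:affine} a good profile has $|\phi|\le3$, and
$|\phi|\ge\frac14$ if $\OPT\le\frac12$.

\medskip\noindent\textbf{Algorithm 1} (MWU with thinning). In each of $T$ rounds, with current weights $W$:
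\begin{enumerate}
\item Take the iterate with $w_i=W_{i,0}+W_{i,1}$, center $s=\sum_iW_{i,1}$ and bandwidth $h$.
\item Generate a Poisson process $\mathcal N$ with intensity $\lambda\mathsf V$. Draw $X\sim p$ and $R\sim\pi$.
\item Use the multipliers $M_e=\bigl(1-\eta g_e(X,R)\bigr)^{-1}\prod_{(Y,r)\in\mathcal N}\bigl(1+\eta g_e(Y,r)/\lambda\bigr)^{-1}$.
\end{enumerate}
Let $\bar\phi$ be the average of the $T$ profiles.

\begin{lemma}[Accuracy]\label{lem:dense}
The profile $\bar\phi$ is good with probability at least $1-\delta/4$, and $\Ex|\bar\phi|=O(1)$.
\end{lemma}

\begin{proof}
\emph{The gains.} Fix a round with profile $\phi$, and put $\ell_e=\Ex_tg_e(X,R)-\mathsf V(g_e)$, where $\mathsf V(g)=\int g\,d\mathsf V$.
Since $a_i\in[0,1]$, we have $\sum_xg_e(q_i-p)\le\TV(p,q_i)$. So \eqref{eq:facts} gives
\begin{equation}\label{eq:cover}
  \ell_{i,b}\ge D_{i,b}(\phi)-\TV(p,q_i).
\end{equation}
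By \eqref{eq:tests}, $\sum_eW_eg_e(x,r)=r-s$. Also $|1-f(r)|\le\|q_i-Q_r\|_1$. Hence for every $i$,
\begin{equation}\label{eq:bias}
  \langle W,\ell\rangle=\int(r-s)\bigl(1-f(r)\bigr)\,\pi(dr)\le h\bigl(D_{i,0}(\phi)+D_{i,1}(\phi)\bigr).
\end{equation}

\emph{The multipliers.} By \eqref{eq:poisson},
$\Ex_t[1/M_e]=(1-\eta\Ex_tg_e(X,R))\exp(\eta\mathsf V(g_e))\le\exp(-\eta\ell_e)$. So we may take $\alpha_{t,e}=\eta\ell_e$ in
Lemma~\ref{lem:mwu}. Next, $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le\frac12$, so
\[
  \Ex_tM_e\le\exp(z_e),\qquad z_e=\eta\ell_e+2\eta^2+2\eta^2\,\mathsf V(g_e^2)/\lambda .
\]
From $\eta\le\lambda/100$ and $|\phi|\le30/\lambda$ we get $|z_e|\le2\eta(1+\mathsf V(|g_e|))\le1$. Cauchy--Schwarz then gives
$z_e^2\le8\eta^2(1+30\,\mathsf V(g_e^2)/\lambda)$. The factor $1/\lambda$ disappears on average. Indeed $g_{i,b}^2\le a_i+b$, so
$\sum_eW_eg_e^2\le r+s\le2\lambda$ on the support of $\pi$, and $\sum_eW_e\mathsf V(g_e^2)\le2\lambda|\phi|$. With $\exp(z)\le1+z+z^2$ we
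obtain
\[
  \Ex_t\langle W,M\rangle\le1+\beta_t,\qquad \beta_t=\eta\langle W,\ell\rangle+C\eta^2(1+|\phi|).
\]
This $\beta_t$ is fixed before the round, so it meets the second condition of Lemma~\ref{lem:mwu}.

\emph{Conclusion.} Divide the bound of that lemma by $\eta T$, and use \eqref{eq:cover}, \eqref{eq:bias} and \eqref{eq:affine}. For
every $i$,
\[
  D_i(\bar\phi)\le\TV(p,q_i)+2hD_i(\bar\phi)+C\eta\bigl(2+D_i(\bar\phi)\bigr)+\frac{2\ln(2n)+2\Xi}{\eta T}.
\]
Move the terms with $D_i(\bar\phi)$ to the left. If $\Xi\le\ln(4/\delta)$, the fraction is at most $2\eta$ and $\bar\phi$ is good. Taking
expectations instead gives $\Ex|\bar\phi|\le1+\Ex D_i(\bar\phi)=O(1)$.
\end{proof}

\paragraph{Shorter weight vectors.} Let $N=\lceil h^{-2}\eta^{-1}\rceil$. If $n>N$, replace the vector $w$ of each round by the empirical
law of $N$ fresh draws from it, keeping $s$ and $h$. This uses no oracle. Let $\psi$ be the resulting average profile. If $n\le N$, let
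$\psi=\bar\phi$.

\begin{lemma}\label{lem:short}
The profile $\psi$ is good with probability at least $1-\delta/2$, and $\Ex|\psi|=O(1)$.
\end{lemma}

\begin{proof}
Condition on Algorithm~1. On $[0,1]$ the derivative $\Pi'$ is at most $5/h$ and is $(20/h^2)$-Lipschitz. Let $F=\sum_iw_i\chi_i$, and
let $\hat F$ be its empirical version. Pointwise $\hat F$ has mean $F$ and variance at most $F/N$, so
$|\Ex\Pi(\hat F)-\Pi(F)|\le10F/(h^2N)$. Since $\int F=1$, \eqref{eq:profile} gives $\|\Ex\psi-\bar\phi\|_1\le10\eta$. This bounds $\Ex|\psi|$
and the bias of each $D_e(\psi)$. Changing one of the $NT$ draws moves $D_e(\psi)$ by at most $10/(hNT)$. By McDiarmid's inequality,
$D_e(\psi)$ exceeds its mean by $10\eta$ with probability at most $\exp(-\eta^2T)\le\delta/(16n)$. Take a union bound over $e$.
\end{proof}

\paragraph{The output.} Let $\phi$ be an average of profiles of iterates, with supports of size at most $\nu$ and bandwidths
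$\Omega(h)$, and let $q$ be a candidate. By superposition, Lemma~\ref{lem:sample} gives a Poisson process on $\X$ with intensity
$v_\phi+\eta q$. Generate such processes until one is nonempty, and output a uniformly chosen point of it. The output has exactly the
law $u$ of Lemma~\ref{lem:norm}. The expected number of attempts is $O(1+1/(|\phi|+\eta))$. If $\phi$ is good, an attempt costs $O(1/h)$
calls to (S) and $O(\nu+h^{-2})$ calls to (C), or alternatively $O(\nu)$ and $O(\nu^2)$. This gives the costs per draw stated in the
introduction.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Return the iterates of $\psi$, and sample as above with $q=q_1$. Each round calls (P) once. Weighted selection finds the owner of $R$ at
$X$ with $O(n)$ comparisons. Given the owner, $n$ comparisons evaluate every $g_e$ at a point, and $\Ex_t|\mathcal N|=\lambda|\phi|\le30$. By
Lemma~\ref{lem:sample} with $L=\lambda\le\frac32$, generating $\mathcal N$ takes $O(1/h)$ calls to (S) and
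$O(n\lambda|\phi|+\sqrt{n\lambda}/h)=O(n+\sqrt n/h)$ calls to (C). Alternatively it takes $O(n)$ and $O(n^2)$ calls. Multiply by $T$.
\end{proof}

\section{Compressing the output}\label{sec:compress}

We now approximate the deficits and excesses of $\psi$ from above, using few candidates and no sample of $p$.

\subsection{Quantiles of a growing list}

Let $B=\lceil1/h\rceil$, $K=B^2$ and $\vartheta=1+3/B\le2$. A list consists of an index $i_0$ and experts $e_t=(i_t,b_t)$ for
$t=1,\dots,K$. Its $t$-th iterate gives equal weight to the $n_t=2B+t-1$ members of the multiset made of $2B$ copies of $i_0$ and of
$i_1,\dots,i_{t-1}$. The center is $(B+\sum_{\tau<t}b_\tau)/n_t$, and the bandwidth is $B/n_t\in[\frac1{B+2},\frac12]$. The support of the
kernel lies inside $[0,1]$. So by \eqref{eq:profile} the profile is
\[
  \phi_t=\Psi(G_t/B),\qquad G_t=B(2\chi_{i_0}-1)+\sum_{\tau<t}(\chi_{i_\tau}-b_\tau),
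\]
where $\Psi$ is the distribution function with density $\frac52(1-|z|)_+^4$.

\begin{lemma}[Regret of the list]\label{lem:regret}
For every list and every profile $\psi$,
\[
  \sum_{t=1}^KD_{e_t}(\phi_t)\le\vartheta\sum_{t=1}^KD_{e_t}(\psi)+2B\bigl(D_{i_0,0}(\psi)+D_{i_0,1}(\psi)\bigr).
\]
\end{lemma}

\begin{proof}
We compare the integrands at one point of $\Omega$. There $G_t$ is a walk on the integers. The integrand of $D_{e_t}(\phi)$ is $1-\phi$ if
the walk steps up at time $t$, it is $\phi$ if the walk steps down, and it is $0$ otherwise. The inequality is affine in the value of
$\psi$, so we may take that value in $\{0,1\}$. The identity $\Psi(-z)=1-\Psi(z)$ exchanges the two cases, so let $\psi=0$. The right side
is then $2B\chi_{i_0}$ plus $\vartheta$ times the number of up steps.

Use the potential $P(G)=\sum_{j\le G}\Psi(j/B)\ge0$, for which $P(G_1)\le2B\chi_{i_0}$. A down step from $G$ costs $\Psi(G/B)$, which equals
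the drop in potential. For an up step, the cost plus the rise in potential is $1-\Psi(G/B)+\Psi((G+1)/B)\le\vartheta$. Sum over the steps.
\end{proof}

\subsection{Choosing the list}

\paragraph{Estimates.} Let $\phi$ be $\psi$ or one of the $\phi_t$, and let $L>0$. Generate the process of Lemma~\ref{lem:sample}, using
intensity $L/T$ for each iterate in the case of $\psi$. Lift a point $(Y,r)$ with owner $I$ to $(Y,c'q_I(Y))\in\Omega$, where $c'$ is a
fresh uniform in $(0,1)$. The lifted process is Poisson with intensity $L\phi$, and one call to (C$^*$) evaluates $\chi_i$ at a lifted
point. Estimate $D_{i,b}(\phi)$ by $\hat D_{i,b}=1-b-\frac1L\sum(\chi_i-b)$, summing over the lifted points.

Without (C$^*$) we use \eqref{eq:facts}. For each $i$, generate a second, independent process with intensity $Lq_i(x)\pi(dr)$, again split
over the iterates. Comparing $i$ with the support of $w$ evaluates $g_{i,b}$ at a point of this process. Let $L\hat D_{i,b}$ be the sum of
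$g_{i,b}$ over the second process minus its sum over the first.

Either estimate is unbiased and is built from summands in $[-1,1]$. So \eqref{eq:poisson} gives
\begin{equation}\label{eq:mgf}
  \Ex\exp\bigl(zL(\hat D_e-D_e(\phi))\bigr)\le\exp\bigl(z^2L(1+|\phi|)\bigr)\qquad(|z|\le1).
\end{equation}

\medskip\noindent\textbf{Algorithm 2} (Compression). Estimate every $D_e(\psi)$ with $L=T$, and let $i_0$ minimize $\max_b\hat D_{i,b}$.
Now put $L=T/K$ and start MWU afresh. For $t=1,\dots,K$:
\begin{enumerate}
\item From new independent processes, form estimates $\hat\Delta_{t,e}$ of $\Delta_{t,e}=D_e(\phi_t)-\vartheta D_e(\psi)$.
\item Use the multipliers $M_{t,e}=\exp(\eta L\hat\Delta_{t,e})$.
\item Draw $e_t$ from the \emph{updated} weights $W_{t+1}$.
\end{enumerate}
Return the list. Its sampler is that of Section~\ref{sec:algo}, with $\phi=\frac1K\sum_t\phi_t$ and $q=q_{i_0}$.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
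By \eqref{eq:profile} the output is $(K+1)$-local. Condition on $\psi$, and put $\sigma_t=5+4|\psi|+|\phi_t|$. By \eqref{eq:mgf},
$\Ex_t\exp(\pm\eta L(\hat\Delta_{t,e}-\Delta_{t,e}))\le\exp(\eta^2L\sigma_t)$. Apply Lemma~\ref{lem:mwu} with
\[
  \alpha_{t,e}=\eta L\Delta_{t,e}-\eta^2L\sigma_t,\qquad \beta_t=\eta L\Delta_{t,e_t}+\eta^2L\sigma_t .
\]
The first condition is immediate. For the second, $e_t=e$ with probability $W_{t,e}M_{t,e}/\langle W_t,M_t\rangle$ given the multipliers, so
\[
  \Ex_t\bigl[\exp(-\beta_t)\langle W_t,M_t\rangle\bigr]
  =\sum_eW_{t,e}\,\Ex_t\exp\bigl(\eta L(\hat\Delta_{t,e}-\Delta_{t,e})-\eta^2L\sigma_t\bigr)\le1 .
\]
Lemma~\ref{lem:regret} gives $\sum_t\Delta_{t,e_t}\le4BD_{i_0}(\psi)$. Dividing the bound of Lemma~\ref{lem:mwu} by $\eta LK=\eta T$, we get for
every $i$
\begin{equation}\label{eq:compress}
  D_i(\phi)\le\vartheta D_i(\psi)+\frac4BD_{i_0}(\psi)+2\eta\bigl(5+4|\psi|+|\phi|\bigr)+\frac{2\ln(2n)+2\Xi}{\eta T}.
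\end{equation}

\emph{Accuracy.} By \eqref{eq:mgf} with $z=\pm\eta$, all initial estimates are within $\eta(2+|\psi|)$ of their means, except with
probability $4n\exp(-\eta^2T)\le\delta/4$. With probability at least $1-\delta$ this holds, $\psi$ is good and $\Xi\le\ln(4/\delta)$. Then
$D_{i_0}(\psi)\le D_i(\psi)+10\eta$ for all $i$. Substituting this and $|\phi|\le1+D_i(\phi)$ into \eqref{eq:compress} shows that $\phi$ is good.

\emph{Cost.} Take expectations in \eqref{eq:compress}, using \eqref{eq:affine} and Lemma~\ref{lem:short}. This gives $\Ex|\phi|=O(1)$. So the
processes of Lemma~\ref{lem:sample} cost $O((n+h^{-2})T)$ calls in total and contain $O(T)$ points, in expectation. Each point takes $n$
further comparisons, scaled or plain. Without (C$^*$), the second processes add $O(nT)$ points at $O(N+K)$ calls each. The cost of
Algorithm~1 is within both bounds, because $\sqrt n/\gamma\le n+\gamma^{-2}$.
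\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\mu$ is the uniform law on a finite domain, and we view functions on the domain as random variables under $\mu$. The
symbols of Sections~\ref{sec:frame}--\ref{sec:compress} are free for reuse.

\subsection{The number of candidates}

Each candidate carries a weak hint about a hidden sign, and $k$ hints are too few to recover it. We also hide part of $p$ on a random
set, in the spirit of~\cite{CDSS14,BKM19}.

\begin{proof}[Proof of Theorem~\ref{thm:klb}]
Put $g=1/\lceil4\sqrt k\rceil$ and $a=g/16$. Let $\xi$ be a uniform sign. Given $\xi$, let $\sigma_1,\dots,\sigma_n$ be independent signs with
mean $g\xi$. A \emph{cell} is a level set of $(\xi,\sigma)$, and we let the cells be large. Put $q_i=(1+a\sigma_i)\mu$. A $k$-local distribution
has the form $(1+F(\sigma_S))\mu$ with $|S|\le k$. Comparing each with the uniform law in $\chi^2$ shows that the two laws of $\sigma_S$
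given $\xi=\pm1$ are within $\sqrt{(1+g^2)^k-1}\le\frac12$ in total variation. So for $i\notin S$ and $|F|\le a$,
\begin{equation}\label{eq:hint}
  \Ex|a\sigma_i-F|=a-g\,\Ex[\xi F]\ge a(1-g/2).
\end{equation}

Choose $i^*$ uniformly. In every cell with $\sigma_{i^*}\ne\xi$, mark a uniformly random subset of relative size $2a/(1+a)$. Let
$p=(1+Z)\mu$, where $Z=\xi$ on marked points and $Z=a\sigma_{i^*}$ elsewhere. The marked set has measure $a(1-g)/(1+a)$, and
$\|p-q_{i^*}\|_1=a(1-g)$. The marked set alone shows that $\OPT=\Omega(a)$, so $\OPT=\Theta(a)$. On each cell $Z$ has mean $a\xi$, whatever
$i^*$ is. Given their cells and no repetition, the samples are uniformly distributed distinct points of these cells. Repetitions have
probability $o(1)$ as the cells grow. Hence $i^*\notin S$ with probability at least $1-k/n-o(1)\ge\frac45$.

Suppose that $i^*\notin S$. The quantity $\|p-u\|_1=\Ex|Z-F|$ is smallest when $F$ is a median of $Z$ given $\sigma_S$. Fewer than half of the
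points of any cell are marked, so we may assume $|F|\le a$. On marked points $|Z-F|\ge1-a\ge|a\sigma_{i^*}-F|+1-3a$. With \eqref{eq:hint},
\[
  \|p-u\|_1\ge a(1-g/2)+(1-4a)\,a(1-g)\ge(2+g/2-4a)\,\|p-q_{i^*}\|_1 .
\]
The factor is at least $2+g/4\ge2+1/(20\sqrt k)$. Averaging gives one fixed $p$ with this property. The argument applies to every positive
rational $a\le g/16$, and the choice $a=g^2/16$ gives the stated $\OPT=\Theta(1/k)$.

For the second claim take $a=1$ and $p=(1+\xi)\mu$, so that $\TV(p,q_i)=(1-g)/2$. Clipping $F$ to $[-1,1]$ can only lower $|\sigma_i-F|$. So
\eqref{eq:hint} gives $\TV(u,q_i)\ge\TV(p,q_i)+g/4$ for $i\notin S$.
\end{proof}

\subsection{The number of oracle calls}

\paragraph{Intuition.} One group of candidates forces the sampler to output proposals whose rank is very near the median. We tilt exactly
those proposals in one of many directions. A second group forces the sampler to undo the tilt. So the learner has to find the direction, and
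only proposals near the median reveal it.

\paragraph{The instances.} Put $n'=\lfloor n/4\rfloor$, $N=n-2n'$, $a=\epsilon/(2\gamma)$ and $\beta=20\epsilon$. For small $\gamma$ we have
$\beta\le a/100$. Let $hN$ be the least integer that is at least $100\gamma N$ and has the parity of $N$. Then $h=\Theta(1/\rho)$, and we may
assume $h\le\frac1{10}$. Split the positions $1,\dots,N$ into a top segment, a middle segment of size $hN$, and a bottom segment as large as
the top one. A point of the domain consists of an ordering of $N$ \emph{voters} and of signs $\xi,\theta_1,\dots,\theta_{n'}$. In instance
$j\in[n']$, the density of a voter with respect to $\mu$ is
\[
  1+a,\qquad 1+a\xi/2+\beta\theta_j,\qquad\text{or}\qquad 1-a,
\]
according as it stands in the top, middle or bottom segment. To break ties, multiply this by a strictly decreasing function $\omega$ of the
voter's position, arbitrarily close to $1$ and normalized to keep mass $1$. The other candidates are the \emph{tests}
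$(1\pm2a\theta_l)\mu$ for $l\in[n']$. The target is $p=(1+a\xi/2)\mu$, and $\OPT\le\frac12$. Instance $0$ omits the term $\beta\theta_j$.

Comparisons depend only on the ordering and on $\theta$, in the same way in all instances. A sample is a \emph{hit} if it was drawn from a
voter that stands in its middle segment. A call to (S) gives a hit with probability at most $2h$. The signs of a hit have density
$1+a\xi/2+\beta\theta_j$, independently of its ordering. Nothing else about the samples depends on the instance.

\begin{lemma}[What accuracy forces]\label{lem:force}
Let a sampler be accurate on instance $j\ge1$, with output $Y$. Then $|\Ex\theta_l(Y)|\le3\epsilon$ for all $l$, and $Y$ is a hit with
probability at least $\frac34$.
\end{lemma}

\begin{proof}
Let $u$ be the law of $Y$. The tests $(1\pm2a\theta_l)\mu$ are at distance $a$ from $p$, and at distance at least $a\mp\frac12\Ex\theta_l(Y)$
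from $u$. So $|\Ex\theta_l(Y)|\le2(\gamma a+\epsilon)=3\epsilon$.

For the voters, first take $\omega=1$. Pairing top and bottom positions shows that the average of $\|u-q_i\|_1$ is at least
$(1-h)a+h(\|u-p\|_1-\beta)$. The average of $\|p-q_i\|_1$ is $(1-h)a+h\beta\le a$. So \eqref{eq:goal} gives
$\|u-p\|_1\le2\beta+(\gamma a+2\epsilon)/h\le0.07a$. For $\omega$ close enough to $1$ we still get $\|u-p\|_1\le0.1a$, and hence
$\Ex\xi(Y)\ge0.4a$. The sampler never sees $\xi$. Given the orderings and the vectors $\theta$ of all samples, the mean of $\xi$ is at most
$a/(2-2\beta)\le0.51a$ at a hit and is $0$ at any other sample.
\end{proof}

A sampler \emph{serves} $j\ge1$ if on instance $j$ it is accurate and makes at most $A\rho$ calls to (S) in expectation.

\begin{lemma}[A sampler serves few instances]\label{lem:serve}
No sampler serves more than $\sqrt{n'}$ instances.
\end{lemma}

\begin{proof}
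Suppose that it serves a set $J$ with $|J|>\sqrt{n'}$, and run it on a uniform $j\in J$. Let $\mathcal F$ record its internal randomness and
the ordering and vector $\theta$ of every sample. The posterior of $j$ given $\mathcal F$ is
$P_l\propto\prod_{\text{hits }x}(1+\beta\theta_l(x))$ for $l\in J$. Put
\[
  \Gamma=\sum_{l\in J}\bigl(P_l-1/|J|\bigr)\,\theta_l(Y).
\]
Lemma~\ref{lem:force} gives $\Ex\Gamma\le6\epsilon$. We show that $\Ex\Gamma\ge\beta/2=10\epsilon$.

The expected number of hits is at most $2hA\rho\le A'$, where $A'=CA$. Fix a small $\zeta>0$ depending only on $A$, and put $H=A'/\zeta$. Let
$\mathcal G$ be the event that there are at most $A\rho/\zeta$ samples and at most $H$ hits, and that for all samples $x$ and all pairs of distinct
samples $x,x'$, the averages of $\theta_l(x)$ and of $\theta_l(x)\theta_l(x')$ over $l\in J$ lie in $[-\zeta/H,\zeta/H]$. Given $j$ and the past,
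the coordinates of a new $\theta$ are independent, and at most one is biased. Since $|J|>\sqrt{n'}$ and $\rho\le n$, Markov's inequality,
Hoeffding's inequality and a union bound give $\Pr[\mathcal G^c]\le3\zeta$ for large $n$.

For small $\gamma$ we have $\beta H^2\le\zeta$. On $\mathcal G$, expanding the product then gives
$|J|P_l-1=\beta\sum_{\text{hits }x}\theta_l(x)+O(\beta\zeta)$. Hence $\Gamma=\beta\,\mathbf 1[Y\text{ is a hit}]+O(\beta\zeta)$ on $\mathcal G$.

Each hit adds at most $\beta^2$ to the divergence of the law of $\mathcal F$ from its law on instance $0$. So $I(j;\mathcal F)\le\beta^2A'$.
Pinsker's inequality gives $\Ex\Gamma^2\le2I(j;\mathcal F)$, and Cauchy--Schwarz gives $\Ex[|\Gamma|;\mathcal G^c]\le\beta\sqrt{6\zeta A'}$. Altogether
$\Ex\Gamma\ge\beta(\frac34-O(\zeta)-\sqrt{6\zeta A'})\ge\beta/2$ for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:olb}]
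We may assume that the learner has finite expected cost. We give it extra information. At a sampled point, a voter is \emph{touched} if the
point was drawn from it or if it occurs in a comparison there. We reveal $\theta$ and the relative order of the touched voters. When a
comparison would bring their number above $N/4$, we \emph{open} the point and reveal its whole ordering. Let $\mathbb P_j$ be the law of the
transcript on instance $j$. For uniform $j$, Lemma~\ref{lem:serve} turns the output into a list of at most $\sqrt{n'}$ instances that contains $j$
with probability at least $\frac23$. Fano's inequality for lists gives
\begin{equation}\label{eq:fano}
  \frac1{n'}\sum_j\KL(\mathbb P_j\|\mathbb P_0)\ge\tfrac23\ln\sqrt{n'}-\ln2=\Omega(\log n).
\end{equation}

\emph{The divergence.} Let $\varpi_k$ be the probability on instance $0$ that the $k$-th sample $x_k$ is a hit, given what has been revealed. Put
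$\varpi_k=0$ until it is drawn. The likelihood ratio of the transcript is $\prod_kL_k$, where $L_k=1+\beta\theta_j(x_k)\varpi_k$. Under
$\mathbb P_j$, each $1/L_k$ evolves as a bounded martingale with mean $1$. Since $\ln L+1/L-1\le(L-1)^2/L$, the final values satisfy
\begin{equation}\label{eq:kl}
  \KL(\mathbb P_j\|\mathbb P_0)\le2\beta^2\,\Ex_{\mathbb P_j}\sum_k\varpi_k^2 .
\end{equation}
On instance $j$ the conditional probability of a hit is $\varpi_k(1+\beta\theta_j(x_k))/L_k\in[\varpi_k/2,2\varpi_k]$.

\emph{Calls to \textup{(S)}.} The expectation in \eqref{eq:kl} is therefore at most twice the expected number of hits, which is at most $4h$ times the
expected number of calls to (S). With \eqref{eq:fano} this proves the first bound.

\emph{All calls.} Suppose that $t\le N/4$ voters are touched at a point drawn from a voter, and that this voter is the $i$-th among them. Under a
uniform ordering it stands at position $z$ with probability
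\[
  \frac tN\cdot\binom{z-1}{i-1}\binom{N-z}{t-i}\Big/\binom{N-1}{t-1}.
\]
For $z$ in the middle segment, the second factor is an atom of a hypergeometric law with variance $\Omega(t-1)$, so it is $O(1/\sqrt t)$.
Sampling from the voter reweights its positions by bounded factors. Hence $\varpi_k\le Ch\sqrt t$.

Let $t_k$ be the final number of touched voters at $x_k$. A point that is never opened contributes at most $Ch^2t_k$ to the sum in \eqref{eq:kl}. An
opened point contributes $1$ if it is a hit and $0$ otherwise. Just before it is opened, it is a hit with conditional probability at most
$Ch\sqrt N$, and it has $t_k>N/4$. Finally $\sum_kt_k$ is at most twice the number of calls. So the expectation in \eqref{eq:kl} is at most
$C(h^2+h/\sqrt N)$ times the expected number of calls. By \eqref{eq:fano}, that number is $\Omega(\rho\min\{\rho,\sqrt n\}\epsilon^{-2}\log n)$.

\emph{The term $n/\epsilon^2$.} Let $M$ bound the expected number of calls, and stop the learner after $6M$ calls. It still succeeds with probability
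at least $\frac12$. This time reveal all orderings, but reveal $\theta_l(x)$ only when a comparison at $x$ involves a test with index $l$. Each call
reveals at most two signs, so $\sum_j\KL(\mathbb P_0\|\mathbb P_j)\le12M\beta^2$. Under $\mathbb P_0$ the output serves a uniform $j$ with probability
at most $1/\sqrt{n'}\le\frac14$. By Pinsker's inequality the average divergence is at least $\frac18$. Hence $M=\Omega(n/\epsilon^2)$.
\end{proof}

\section{Oracle complexity}\label{sec:cost}

Table~\ref{tab:cost} compares the factor-$2$ learners. All of them use $O(m)$ samples of $p$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Learner & Access beyond (S), (P) & Calls to learn & Candidates used & Calls per draw\\
\midrule
\cite{KST26} & (C) & $(n+\epsilon^{-2}\log\frac1\epsilon)m$ & $n$ & $\epsilon^{-2}\log\frac1\epsilon$\\
Theorem~\ref{thm:fast} & (C) & $(n+\sqrt n/\epsilon)m$ & $\min\{n,m\epsilon^{-3}\}$ & $\epsilon^{-2}+\min\{n,\epsilon^{-3}\}$\\
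Theorem~\ref{thm:few} & (C) & $nm\epsilon^{-3}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
\midrule
\cite{AACSSZ26} & values & $nm$ & $n$ & $n\epsilon^{-1}\log\frac1\epsilon$\\
Theorem~\ref{thm:few} & (C), (C$^*$) & $(n+\epsilon^{-2})m$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Expected costs up to constants, for $\gamma=\epsilon$ and $n\ge1/\epsilon$. The last column is for $\OPT\le\frac12$.}
\label{tab:cost}
\end{table}

\paragraph{Reading the table.} Fix $\delta=\frac13$ and take the setting of Theorem~\ref{thm:olb}.
\begin{itemize}
\item The optimal number of candidate samples is $\Theta(\min\{n,1/\gamma\}\epsilon^{-2}\log n)$. In particular, the bound of~\cite{KST26} on (S)
cannot be improved at $\gamma=\epsilon$.
\item For $1/\gamma\le n\le1/\gamma^2$ the optimal total is $\Theta(\sqrt n\,\gamma^{-1}\epsilon^{-2}\log n)$. For larger $n$ it is $n/\epsilon^2$ up to a
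factor $\log n$.
\item For $n<1/\gamma$ a gap remains. The total is at least of order $n^{3/2}m$ and at most of order $\min\{n^2,\sqrt n/\gamma\}m$.
\end{itemize}
Theorem~\ref{thm:olb} concerns guarantee \eqref{eq:goal}. We have not proved it for learners that bound only $\TV(p,u)$. We also do not know
whether plain comparisons can produce the output of Theorem~\ref{thm:few} at the cost of Theorem~\ref{thm:fast}.

\section{AI Use Disclosure}
The results, proofs and text of this paper were produced by an AI system.

\begin{thebibliography}{99}\small
\bibitem{AACS26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen and S.~Silwal. How fast can you find a good hypothesis? COLT 2026.
\bibitem{AACSSZ26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
\bibitem{AHK12} S.~Arora, E.~Hazan and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.
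\bibitem{BBEKM21} O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol and S.~Moran. Statistically near-optimal hypothesis selection. FOCS 2021.
\bibitem{BKM19} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. COLT 2019.
\bibitem{CDSS14} S.-O. Chan, I.~Diakonikolas, R.~Servedio and X.~Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NIPS 2014.
\bibitem{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{FS99} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior} 29, 1999.
\bibitem{KST26} S.~Kale, A.~Shaeiri and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
\bibitem{KNVM14} T.~Koc\'ak, G.~Neu, M.~Valko and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. NIPS 2014.
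\bibitem{MPVW17} V.~Mirrokni, R.~Paes Leme, A.~Vladu and S.~C.-W. Wong. Tight bounds for approximate Carath\'eodory and beyond. ICML 2017.
\bibitem{Neu15} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NIPS 2015.
\bibitem{Yat85} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 1985.
\bibitem{Zou26} L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.
\end{thebibliography}

\end{document}
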